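\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{Nonparametric survival analysis of household epidemics\\ from symptom onset times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that symptom onset times in households identify the generation interval distribution nonparametrically. Infection times, infectors, latent and infectious periods, and asymptomatic infections are unobserved, and the incubation period distribution is unknown. Households of any one size $n\geq 3$ suffice, and households of two do not. We assume a single introduction, identically distributed members, escape probabilities bounded away from zero, generation intervals with tails lighter than Gaussian, and symptoms that occur or fail to occur independently of infectiousness. The incubation period may share an independent initial stage with the latent period. If the primary case is known, it may have a light-tailed component that depends arbitrarily on when a contact is made, though not on whether it is made. When incubation is independent of infectiousness, households of three also identify the incubation period distribution up to a shift. In an SEIR model with independent stages and a continuous, strictly increasing contact interval cumulative hazard, they then identify this function and the latent and infectious period distributions. For generation intervals with a bounded density on a compact subset of $(0,\infty)$, and under uniform bounds on the other parameters, an estimator based on $N$ households converges uniformly at the rate $\ln\ln N/\ln N$. This rate is minimax for $n=3$. An appendix obtains the rate $N^{-1/2}$ in chain-binomial models with independent incubation periods and a known maximum generation interval.
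\end{abstract}

\section{Introduction}
\label{sec:intro}
The timing of transmission determines how fast an epidemic grows and whether isolation can contain it, and much of what is known about this timing comes from households. The events that define it are rarely seen. A generation interval runs from one infection to the next, but a typical household study records only a list of symptom onset dates. Each onset follows its infection by an unknown incubation period, the first person to fall ill need not be the first person infected, and some infections cause no symptoms.

\citet{Kenah2011, Kenah2013} developed a survival analysis of epidemics in which the failure time is the \emph{contact interval}, the time that a newly infectious person takes to make a contact that would infect a given susceptible. The marginal Nelson-Aalen estimator of \citet{Kenah2013} and the regression model of \citet{Kenah2015} leave the contact interval distribution unspecified and do not require infectors to be known. They do require the times of infection, onset of infectiousness, and recovery. To analyze influenza data, \citet{Kenah2013} imputed these from symptom onsets by fixing the incubation, latent, and infectious periods at assumed values. He counted this, together with the assumed independence of contact intervals and infectious periods, among the main limitations of the approach.

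Methods that let these periods vary rely on parametric families or on additional data. Parametric household analyses go back to \citet{Bailey1956} and are now often fitted by data augmentation \citep{Cauchemez2004}. Estimates of the generation interval distribution commonly take the incubation period distribution from another study \citep{Ganyani2020, Hart2022}. \citet{Groeneboom2022} estimated the incubation period distribution nonparametrically, and \citet{Kreiss2021} estimated both distributions by sieves. These methods use exposure windows and assumptions about the infection time within a window, and the latter uses known infector-infectee pairs. We know of no earlier result showing that household onset times alone determine the generation interval distribution without a parametric model.

The closest statistical results concern deconvolution with unknown errors. \citet{Kotlarski1967} treated repeated measurements of one variable. \citet{Gassiat2022} showed that a light-tailed signal with two suitably dependent components is identified up to translation when the errors in the two components are independent. Their theorem does not settle our problem. We observe only differences of onset times, whose errors are dependent. One person's incubation period can also be related to the infection times of others, and our target is a parameter of the transmission process rather than the distribution of the signal. We do borrow two of their devices for estimation: a contrast built from characteristic functions near zero, and polynomial extrapolation, which they take from \citet{Meister2007}.

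This paper shows what can be recovered from onset times alone and how quickly. The remainder of Section~\ref{sec:intro} sets out the model and explains why pairs are not enough. Section~\ref{sec:methods} proves that, under the assumptions given there and in Section~\ref{sec:model}, households of three or more identify the generation interval distribution. With further independence assumptions, households of three identify every component of the SEIR model of \citet{Kenah2013}, and the incubation period distribution up to a shift. Section~\ref{sec:estimation} constructs an estimator for bounded generation intervals and proves that its rate is optimal in households of three. Section~\ref{sec:discussion} discusses limitations. Appendix~\ref{app:sampling} treats co-primary cases and biased ascertainment, and Appendix~\ref{app:chainbinom} treats discrete time.

\subsection{Stochastic household model and observed data}
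\label{sec:model}
A household has members $1,\ldots,n$. Person 1, the \emph{primary case}, is infected from outside at time $t_1=0$, and all later infections occur within the household. The \emph{contact age} $a_{ij}\in(0,\infty]$ is the time from the infection of $i$ to the first infectious contact from $i$ to $j$, with $a_{ij}=\infty$ if there is none. In the SEIR model of \citet{Kenah2013}, person $i$ has a latent period $\varepsilon_i\geq 0$ and an infectious period $\iota_i>0$. The contact intervals $\tau_{ij}$ have cumulative hazard function $\Lambda$ and are independent of these periods and of each other, and
\begin{equation}
    a_{ij}=\varepsilon_i+\tau_{ij}\ \text{ if }\tau_{ij}\leq\iota_i,\qquad a_{ij}=\infty\ \text{ otherwise.}
    \label{eq:SEIR}
\end{equation}

We work in a larger model. Each person has a random probability distribution $F_i$ on $(0,\infty]$ and a real random variable $L_i$, and the pairs $(F_i,L_i)$ are independent and identically distributed (iid). Given all of these pairs, the $a_{ij}$ are independent and $a_{ij}$ has distribution $F_i$. Thus, the hazard of contact can vary between infectives and can depend on their latent and infectious periods. Let $q_i=F_i(\{\infty\})$ be the probability of escaping contact from $i$, and let
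\begin{equation}
    G(t)=\Pr(a_{ij}\leq t),\qquad p=\Pr(a_{ij}<\infty),\qquad q=1-p.
\end{equation}
We call $G/p$ the \emph{generation interval distribution}. It describes the generation interval when there is no competing infector.

A \emph{path} with $d$ edges is a sequence of distinct persons $i_0,\ldots,i_d$. It is \emph{open} if the contact ages along it are finite. The infection time $t_j$ is the smallest sum of contact ages along a path from 1 to $j$, and $m$ is the number of persons with $t_j<\infty$. Each infected person has symptoms with probability $\rho$, independently of everything else. If $i$ has symptoms, they begin at
\begin{equation}
    s_i=t_i+L_i+Y_i,
\end{equation}
where the $Y_i$ are iid real random variables independent of all other variables. The incubation period is $L_i+Y_i$, and $L_i$ is the part of it that can be related to infectiousness. The distribution of $Y_i$ is arbitrary, and it can include reporting error.

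We assume throughout that $p>0$, that $\rho>0$, that $q_i\geq q_0$ almost surely for some $q_0>0$, and that $L_i$ and the finite contact ages have exponential moments of all orders. The conditions on $q_i$ and the contact ages hold in model~\eqref{eq:SEIR} when $\Lambda$ is finite and $\varepsilon_i+\iota_i$ is bounded.

Households are sampled conditionally on having at least one symptomatic case. We observe the unordered onset times up to a common translation, so nothing is assumed about the calendar time of introduction. We consider two settings:
\begin{description}
    \item[Unknown primary case.] Nothing else is observed. We assume that $a_{ij}=L_i+T_{ij}$, where $L_i\geq 0$, $T_{ij}\in[0,\infty]$, and $L_i$ is independent of $(T_{ij})_{j\neq i}$.
    \item[Known primary case.] We also observe which onset, if any, belongs to person 1. We assume that $L_i$ is independent of the event $\{a_{ij}=\infty\}$. The dependence between $L_i$ and $F_i$ is otherwise arbitrary.
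\end{description}
The first setting includes incubation periods that are independent of infectiousness ($L_i=0$). It also includes symptoms that begin a random time before or after the onset of infectiousness ($L_i=\varepsilon_i$, independent of $\iota_i$).

\subsection{Serial intervals in pairs and chains}
\label{sec:pairs}
Households of two do not identify $G$, even with a known primary case. Let $U_i$ and $U_i'$ be independent and uniform on $(0,1)$, and compare two SEIR models with $L_i=0$ and the same $\Lambda$, $\rho$, and constant infectious period. In the first, $\varepsilon_i=1+U_i-U_i'$ and $Y_i=1$. In the second, $\varepsilon_i=1$ and $Y_i=1+U_i$. The observed data have the same distribution, but the variances of the generation intervals differ by $1/6$.

A third person changes the problem. Write $X_i=L_i+Y_i$. If 1 infects 2 and 2 infects 3, then
\begin{equation}
    s_2-s_1=(a_{12}-X_1)+X_2,\qquad s_3-s_1=(a_{12}-X_1)+a_{23}+X_3.
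    \label{eq:chain}
\end{equation}
The first decomposition is familiar \citep{Svensson2007, Britton2019}. The second difference is distributed as the first plus an independent generation interval, because the incubation period of the middle person drops out. If chains could be recognized, a ratio of transforms would give $G/p$. In onset data they are mixed with other transmission networks, whose contributions depend on the unknown joint distribution of several contact ages. We will show that these contributions change the ratio of moment generating functions by a bounded amount, and that a bounded error cannot conceal any change in a light-tailed $G$.

Some condition must ensure that chains occur. Suppose that the primary case is known, $L_i$ is uniform on $(0,1)$, and either $a_{ij}=1+2L_i$ for all $i\neq j$ or $a_{ij}=2$ for all $i\neq j$. In both models, person 1 infects everyone at once and $a_{1j}-L_1$ is uniform on $(1,2)$, so the data have the same distribution for every $n$. The assumption $q_i\geq q_0>0$ excludes this example.

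\section{Methods}
\label{sec:methods}
A quantity is \emph{identified} in a class of models if it takes the same value in any two models of the class that give the same distribution of observed data. We use primes for the second of two such models. The assumptions of Section~\ref{sec:model} are always in force. In this section, we prove the following results.

\begin{theorem}
\label{thm:G}
Let $n\geq 3$. In either setting, $G$ and $\rho$ are identified in the class of models such that
\begin{equation}
    \int_0^\infty e^{ct^2}\dif G(t)<\infty\quad\text{for every }c>0.
    \label{eq:tail}
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:SEIR}
Let $n=3$, let the primary case be unknown, and consider the models with $L_i=0$. Condition~\eqref{eq:tail} is not required.
\begin{enumerate}
    \item[(a)] The probability $\rho$ and the joint distribution of $(a_{12},a_{13})$, and hence $G$, are identified.
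    \item[(b)] Among models in which $Y_i$ is bounded below, the incubation period distribution is identified up to a shift.
    \item[(c)] Among SEIR models~\eqref{eq:SEIR} in which $\varepsilon_i$ and $\iota_i$ are independent and $\Lambda$ is continuous and strictly increasing, the distributions of $\varepsilon_i$ and $\iota_i$ are identified. So is $\Lambda(\tau)$ for every $\tau$ with $\Pr(\iota_i>\tau)>0$.
\end{enumerate}
\end{theorem}

The shift in part (b) is unavoidable, since adding a constant to every $Y_i$ leaves the data unchanged.

\subsection{Transforms of onset time differences}
\label{sec:transforms}
Let $\mathcal{P}$ be the set of all ordered pairs $(j,k)$ with $j\neq k$ if the primary case is unknown, and the set of pairs $(1,k)$ with $k\neq 1$ if it is known. Let $m^*$ be the number of symptomatic cases. For $r=n-1$ and $r=n$, the statistic
\begin{equation}
    \ind_{m^*=r}\sum_{(j,k)\in\mathcal{P}:\ j,k\text{ symptomatic}}e^{\ii\xi(s_k-s_j)},\qquad\xi\in\mathbb{R},
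    \label{eq:statistic}
\end{equation}
can be calculated from the observed data. Let $\psi_r(\xi)$ be its mean in a sampled household. Put $u_i=t_i+L_i$, and define
\begin{equation}
    R_r(z)=\E\Big[\ind_{m=r}\sum_{(j,k)\in\mathcal{P}:\ j,k\text{ infected}}e^{z(u_k-u_j)}\Big].
\end{equation}
By our moment assumptions, $R_r$ is an entire function. A household has $n-1$ symptomatic cases including $j$ and $k$ in two ways: exactly $n-1$ persons are infected and all have symptoms, or all $n$ are infected and exactly one of the other $n-2$ has none. Therefore,
\begin{equation}
    \psi_r(\xi)=c_0|\varphi(\xi)|^2S_r(\ii\xi),
    \label{eq:psi}
\end{equation}
where $\varphi$ is the characteristic function of $Y_i$, $c_0=1/\Pr(m^*\geq 1)$, and
\begin{equation}
    S_n=\rho^nR_n,\qquad S_{n-1}=\rho^{n-1}\big[R_{n-1}+(n-2)(1-\rho)R_n\big].
\end{equation}
Since $\psi_n$ does not vanish near zero, the factor $c_0|\varphi|^2$ cancels from $\psi_{n-1}/\psi_n$ there. By analytic continuation, the meromorphic function
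\begin{equation}
    V(z)=\frac{S_{n-1}(z)}{S_n(z)}=(n-2)\frac{1-\rho}{\rho}+\frac{1}{\rho}\,\frac{R_{n-1}(z)}{R_n(z)}
    \label{eq:V}
\end{equation}
is identified on the whole complex plane. No moment of $Y_i$ is needed.

\subsection{Comparing outbreaks when who-infects-whom is not observed}
\label{sec:ratio}
Let $M(z)=\int_0^\infty e^{zt}\dif G(t)$. The next lemma replaces equation~\eqref{eq:chain} when the transmission network is unknown.

\begin{lemma}
\label{lem:ratio}
Let $n\geq 3$. There is a constant $C_1$, depending only on $n$, $q_0$, and a positive lower bound for $p$, such that
\begin{equation}
    \Big|\frac{R_n(y)}{R_{n-1}(y)}-\frac{M(y)}{q}\Big|\leq C_1\quad\text{for all real }y\geq 0.
    \label{eq:ratio}
\end{equation}
\end{lemma}

\begin{proof}
Fix $y\geq 0$ and omit it from the notation. Let
\[
    \ell=\E\big[e^{yL_1}\big],\qquad H=\E\big[e^{y(a_{12}-L_1)};\,a_{12}<\infty\big],\qquad P_d=HM^{d-1}\ell .
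\]
For an open path $\gamma=(i_0,\ldots,i_d)$, let $W(\gamma)$ be the sum of its contact ages plus $L_{i_d}-L_{i_0}$. Variables belonging to different persons are independent, so
\begin{equation}
    \E\big[e^{yW(\gamma)};\,\gamma\text{ open}\big]=P_d
    \label{eq:path}
\end{equation}
for $d\geq 1$. When the primary case is unknown, $M=H\ell$. Then $P_0=1$, and equation~\eqref{eq:path} also holds for a path with no edges.

On the event $m=r$, call an infected pair $(j,k)\in\mathcal{P}$ a \emph{chain pair} if $j=1$ and every open path from 1 to $k$ has $r-1$ edges. Write $R_r=R_r^\circ+R_r^\dagger$, where $R_r^\circ$ is the contribution of chain pairs.

First, consider the chain pairs. Such a pair exists exactly when the infected persons can be ordered, starting with 1, so that each contacts the next and none contacts anyone further along. This order is unique. For both $r=n-1$ and $r=n$, there are $(n-1)!$ possible orders, and they contribute equally. Let $A$ be the event that, for each $i\leq n-2$, we have $a_{i,i+1}<\infty$ and $a_{ij}=\infty$ for all $j>i+1$. The order $1,\ldots,n-1$ corresponds to $A\cap\{a_{n-1,n}=\infty\}$, and the order $1,\ldots,n$ corresponds to $A\cap\{a_{n-1,n}<\infty\}$. On these events, the infection times are the partial sums of $a_{12},a_{23},\ldots$. Put
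\[
    D=(n-1)!\,\E\big[e^{y(a_{12}+\cdots+a_{n-2,n-1}-L_1)};\,A\big],
\]
which involves only persons $1,\ldots,n-2$. In both settings, $L_{n-1}$ is independent of $\{a_{n-1,n}=\infty\}$. Hence
\begin{equation}
    R_{n-1}^\circ=Dq\ell,\qquad R_n^\circ=DM\ell .
    \label{eq:chainpart}
\end{equation}
The event $A$ requires fewer than $n^2$ escapes. Given the $(F_i,L_i)$, they are independent of each other and of the contact ages along the chain, and each has probability at least $q_0$. Thus,
\begin{equation}
    R_{n-1}\geq R_{n-1}^\circ\geq q_0^{n^2+1}P_{n-2}.
    \label{eq:lower}
\end{equation}

Now let $(j,k)\in\mathcal{P}$ be an infected pair that is not a chain pair. We claim that $u_k-u_j\leq W(\gamma)$ for some open path $\gamma$ with at most $r-2$ edges. If $j\neq 1$, the primary case is unknown and $u_j\geq t_j\geq L_1=u_1$. So in every case, $u_k-u_j\leq u_k-u_1\leq W(\gamma)$ for each open path $\gamma$ from 1 to $k$. This proves the claim unless every such path has $r-1$ edges. In that event $j\neq 1$, and a path attaining $t_k$ visits every infected person. Its part $\gamma$ from $j$ to $k$ has at most $r-2$ edges and satisfies $W(\gamma)=u_k-u_j$. This proves the claim. A path with no edges is needed only if $k=1$, which requires an unknown primary case.

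Summing equation~\eqref{eq:path} over pairs and paths, and using $M\geq p$, we get
\begin{equation}
    0\leq R_r^\dagger\leq C\sum_{d=0}^{r-2}P_d\leq Cnp^{-n}P_{r-2},
    \label{eq:remainder}
\end{equation}
where $C$ depends only on $n$. By equation~\eqref{eq:chainpart}, the chain terms cancel in
\[
    \frac{R_n}{R_{n-1}}-\frac{M}{q}=\frac{R_n^\dagger-MR_{n-1}^\dagger/q}{R_{n-1}} .
\]
Since $MP_{n-3}=P_{n-2}$, the numerator is at most a constant times $P_{n-2}$ in absolute value. Inequality~\eqref{eq:lower} completes the proof.
\end{proof}

\subsection{Identifying the generation interval distribution}
\label{sec:G}
We can now prove Theorem~\ref{thm:G}. Contact ages are positive, so $M(y)\to\infty$ as $y\to\infty$. By Lemma~\ref{lem:ratio} and equation~\eqref{eq:V},
\begin{equation}
    \lim_{y\to\infty}V(y)=(n-2)\frac{1-\rho}{\rho}.
    \label{eq:rho}
\end{equation}
Thus $\rho$ is identified, and equation~\eqref{eq:V} then identifies $R_n/R_{n-1}$. This much does not use condition~\eqref{eq:tail}.

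For two models with the same distribution of observed data, let
\begin{equation}
    \Delta(z)=\frac{M(z)}{q}-\frac{M'(z)}{q'}.
    \label{eq:Delta}
\end{equation}
This entire function is bounded on the half-plane $\operatorname{Re}z\leq 0$. By Lemma~\ref{lem:ratio}, it is also bounded on the positive real axis. Because $|z|t\leq ct^2+|z|^2/(4c)$, condition~\eqref{eq:tail} gives $\Delta(z)=O(e^{\epsilon|z|^2})$ for every $\epsilon>0$. The Phragm\'en-Lindel\"of theorem states that an entire function with this growth that is bounded on the boundary of a quadrant is bounded in the quadrant \citep[Section 5.62]{Titchmarsh1939}. Applying it to the first and fourth quadrants, we find that $\Delta$ is bounded everywhere, so it is constant. The constant is zero because $\Delta(y)\to 0$ as $y\to-\infty$. Setting $z=0$ gives $p/q=p'/q'$, so $q=q'$. Therefore $M=M'$ and $G=G'$, which proves Theorem~\ref{thm:G}.

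\subsection{Identifying the incubation period distribution}
\label{sec:incubation}
In this subsection and the next, $n=3$, $L_i=0$, and the primary case is unknown. Define the entire function
\begin{equation}
    \Phi(x,y)=\E\Big[\ind_{m=3}\sum_{(i,j,k)}e^{x(t_j-t_i)+y(t_k-t_j)}\Big],
\end{equation}
where the sum is over the six orderings of the household. Applying the same sum to the onset times in households with three symptomatic cases identifies
\begin{equation}
    c_0\rho^3\,\Phi(\ii\xi,\ii\zeta)\,\varphi(-\xi)\varphi(\xi-\zeta)\varphi(\zeta),\qquad\xi,\zeta\in\mathbb{R}.
    \label{eq:triple}
\end{equation}
We will isolate the factor $\varphi(\xi-\zeta)$ by showing that $\Phi$ is asymptotically a function of $x$ times a function of $y$.

Let $M_1(x)=\E[e^{xa_{12}};\,a_{12}<\infty=a_{13}]$, so $M_1(x)\geq q_0M(x)$. We claim that
\begin{equation}
    \Phi(x,y)=2M_1(x)M(y)\big(1+o(1)\big)\quad\text{as }x,y\to\infty\text{ with }x-y\text{ fixed.}
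    \label{eq:product}
\end{equation}
The infection times enter each exponent with coefficients $-x$, $x-y$, and $y$, whose positive parts add up to $z=\max(x,y)$. If $a_{12}$ and $a_{13}$ are both finite, all infection times lie between 0 and $\max(a_{12},a_{13})$. This event therefore contributes at most $12M(z)$ to $\Phi$. Otherwise, $m=3$ requires one of two symmetric chains. On the chain $1,2,3$ with $a_{13}=\infty$, each exponent has the form $b_1a_{12}+b_2a_{23}$, where $-b_1$ and $b_2$ are the coefficients of $t_1$ and $t_3$. The ordering $(1,2,3)$ contributes $M_1(x)M(y)$. In each other ordering, $b_1$ and $b_2$ are at most $z$ and one of them is at most $|x-y|$, so the contribution is at most $M(|x-y|)M(z)$. Since $M(z)=o\big(M(x)M(y)\big)$, equation~\eqref{eq:product} follows.

Now consider the cross-ratio
\[
    \Theta(s,h,k)=\frac{\Phi(s+h,s+k)\,\Phi(s,s)}{\Phi(s+h,s)\,\Phi(s,s+k)}.
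\]
For real $h$ and $k$, equation~\eqref{eq:product} gives $\Theta(s,h,k)\to 1$ as $s\to\infty$. Take two models with the same distribution of observed data, and let $\chi=\varphi'/\varphi$ near zero. By expression~\eqref{eq:triple},
\begin{equation}
    \frac{\Theta(\ii\omega,\ii\xi,\ii\zeta)}{\Theta'(\ii\omega,\ii\xi,\ii\zeta)}=\frac{\chi(\xi-\zeta)}{\chi(\xi)\chi(-\zeta)}
    \label{eq:cross}
\end{equation}
for small real $\omega$, $\xi$, and $\zeta$. The right side does not depend on $\omega$, so
\[
    \Theta(s,h,k)\,\Theta'(0,h,k)=\Theta'(s,h,k)\,\Theta(0,h,k)
\]
for small imaginary arguments. After clearing denominators, this is an identity between entire functions, so it also holds for all real arguments. Letting $s\to\infty$ gives $\Theta(0,h,k)=\Theta'(0,h,k)$ for real $h$ and $k$, and hence for small imaginary $h$ and $k$. By equation~\eqref{eq:cross}, $\chi(\xi-\zeta)=\chi(\xi)\chi(-\zeta)$ near zero. Since $\chi$ is continuous and $\chi(-\xi)=\overline{\chi(\xi)}$, we have $\chi(\xi)=e^{\ii c\xi}$ near zero for a real $c$. After shifting the $Y_i'$, we may assume that $\varphi=\varphi'$ near zero.

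The probability $\rho$ is identified by equation~\eqref{eq:rho}. The triangular system
\[
    \Pr(m^*=k\mid m^*\geq 1)=\sum_{r=k}^3\binom{r}{k}\rho^k(1-\rho)^{r-k}\,c_0\Pr(m=r),\qquad k=1,2,3,
\]
identifies the three numbers $c_0\Pr(m=r)$ and their sum $c_0$. By \eqref{eq:psi}, \eqref{eq:triple}, and analytic continuation, $R_2$ and $\Phi$ are identified. They determine the distributions of the gaps between the ordered infection times on the events $m=2$ and $m=3$. The earliest infection time is $t_1=0$, and persons 2 and 3 are exchangeable. Therefore, the distribution of $(t_2,t_3)$ on $(0,\infty]^2$ is identified.

It remains to extend the equality $\varphi=\varphi'$ to the whole line. This is a version of the classical uniqueness argument for the bispectrum \citep[see][]{Yellott1992}. Since $\Phi(\ii\xi,\ii\zeta)$ is nonzero on a dense set, the product $\varphi(-\xi)\varphi(\xi-\zeta)\varphi(\zeta)$ is the same in both models for all $\xi$ and $\zeta$. Taking $\xi=\zeta$ gives $|\varphi|=|\varphi'|$. On the set where $\varphi\neq 0$, it follows that $\chi=\varphi'/\varphi$ satisfies $\chi(\xi)=\chi(\zeta)$ whenever $|\xi-\zeta|$ is below a fixed positive number. If $Y_i$ is bounded below, $\varphi$ is the continuous boundary value of a nonzero analytic function on the upper half-plane. By the reflection principle, it cannot vanish on an interval. The set where $\varphi\neq 0$ is then dense, so $\chi=1$ throughout it and $\varphi=\varphi'$. This proves Theorem~\ref{thm:SEIR}(b).

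\subsection{Identifying the contact interval distribution}
\label{sec:contact}
We next recover the contact ages from the infection times. Let $\bar{G}=1-G$, which is at least $q_0$. For $v\leq w<\infty$, person 2 is infected at $v$ and person 3 is still uninfected at $w$ exactly when $a_{12}=v$, $a_{13}>w$, and $a_{23}>w-v$. Hence
\begin{equation}
    \Pr(t_2\in\mathrm{d}v,\ t_3>w)=\Pr(a_{12}\in\mathrm{d}v,\ a_{13}>w)\,\bar{G}(w-v).
    \label{eq:race}
\end{equation}
Also, $\min(t_2,t_3)=\min(a_{12},a_{13})$. Dividing equation~\eqref{eq:race} by $\bar{G}(w-v)$ and integrating over $v\leq w$, we get
\begin{equation}
    \bar{G}(w)=\Pr(t_2>w,\ t_3>w)+\E\Big[\frac{\ind_{t_2\leq w<t_3}}{\bar{G}(w-t_2)}\Big].
    \label{eq:Volterra}
\end{equation}
This is a time-dependent relative of the Wald identity of \citet{Ball1986}. Suppose that $G$ and $G'$ both satisfy it, and take $q_0$ small enough for both models. For $\theta>0$, the finite quantity $\delta_\theta=\sup_{w\geq 0}e^{-\theta w}|G(w)-G'(w)|$ satisfies
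\[
    \delta_\theta\leq q_0^{-2}\,\E\big[e^{-\theta t_2}\big]\,\delta_\theta .
\]
Since $t_2>0$, the factor multiplying $\delta_\theta$ is less than one for large $\theta$. Thus $G=G'$. Equation~\eqref{eq:race} now identifies
\[
    \Pr(a_{12}>v,\ a_{13}>w)=\bar{G}(w)-\Pr(a_{12}\leq v,\ a_{13}>w)
\]
for $v\leq w$, and exchangeability covers $v>w$. This proves Theorem~\ref{thm:SEIR}(a).

Finally, assume the SEIR model of part (c). Let $F(\tau)=1-e^{-\Lambda(\tau)}$ be the distribution function of the contact interval, and let $A$ be the event that $a_{12}$ and $a_{13}$ are both finite. On $A$, the two contact ages share the summand $\varepsilon_1$, as in \citet{Kotlarski1967}, but their other summands are dependent through $\iota_1$. For $\theta,s\geq 0$,
\begin{equation}
    \frac{\E[e^{-\theta a_{12}+s(a_{13}-a_{12})};\,A]}{\E[e^{s(a_{13}-a_{12})};\,A]}
    =\E\big[e^{-\theta\varepsilon_1}\big]\,
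    \frac{\E[e^{-\theta\tau_{12}+s(\tau_{13}-\tau_{12})};\,A]}{\E[e^{s(\tau_{13}-\tau_{12})};\,A]}.
    \label{eq:latent}
\end{equation}
The last ratio is the mean of $e^{-\theta\tau_{12}}$ under a tilted distribution. Given $\iota_1$ and $\tau_{13}$, the tilted distribution of $\tau_{12}$ is proportional to $e^{-s\tau}\dif F(\tau)$ on $(0,\iota_1]$. It is stochastically smaller than the distribution proportional to $e^{-s\tau}\dif F(\tau)$ on $(0,\infty)$. The latter concentrates at zero as $s\to\infty$, because $F(\tau)>0$ for all $\tau>0$. So the left side of equation~\eqref{eq:latent}, which is identified, converges to $\E[e^{-\theta\varepsilon_1}]$. This identifies the latent period distribution.

Dividing the Laplace transforms of the finite contact ages by that of $\varepsilon_1$, we identify the measures
\[
    Q_1(\mathrm{d}w)=\Pr(\iota_1\geq w)\dif F(w),\qquad
    Q_2(\mathrm{d}v,\mathrm{d}w)=\Pr\big(\iota_1\geq\max(v,w)\big)\dif F(v)\dif F(w).
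\]
Since $F$ is strictly increasing, $Q_1\big((\tau,\infty)\big)>0$ if and only if $\Pr(\iota_1>\tau)>0$. For these $\tau$,
\begin{equation}
    1-e^{-\Lambda(\tau)}=\frac{Q_2\big((0,\tau]\times(\tau,\infty)\big)}{Q_1\big((\tau,\infty)\big)}.
\end{equation}
The density of $Q_1$ with respect to $F$ then gives the monotone function $\Pr(\iota_1\geq w)$ on a dense subset of the same range, which determines the distribution of $\iota_1$. This completes the proof of Theorem~\ref{thm:SEIR}.

\section{Nonparametric estimation}
\label{sec:estimation}
We now observe $N$ independent households of size $n\geq 3$ in one of the two settings. Fix positive constants $\alpha<\beta$, $\Gamma$, $\sigma$, $\rho_0\leq 1$, $q_0$, and $p_0\leq 1-q_0$. Let $\mathcal{C}$ be the class of models in which $G$ has a density bounded by $\Gamma$ and supported on $[\alpha,\beta]$, and
\begin{equation}
    |L_i|\leq\beta,\qquad\operatorname{Var}(Y_i)\leq\sigma^2,\qquad q_i\geq q_0,\qquad p\geq p_0,\qquad\rho\geq\rho_0.
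    \label{eq:class}
\end{equation}
We assume that $\mathcal{C}$ is not empty. Let $\mu_j$ be the $j$th moment of the generation interval distribution. In this section, $c$ and $C$ denote positive constants that depend only on $n$ and the constants defining $\mathcal{C}$. They may change from line to line.

\begin{theorem}
\label{thm:rate}
The estimator of Section~\ref{sec:estimator} satisfies, for all large $N$,
\begin{equation}
    \sup_{\mathcal{C}}\E\sup_t|\hat{G}(t)-G(t)|\leq C\,\frac{\ln\ln N}{\ln N}.
    \label{eq:upper}
\end{equation}
For each $j\geq 1$, there is a constant $C_{(j)}$ such that
\begin{equation}
    \sup_{\mathcal{C}}\E\big[\,|\hat{\rho}-\rho|+|\hat{p}-p|+|\hat{\mu}_j-\mu_j|\,\big]\leq C_{(j)}N^{-c/\ln\ln N}.
    \label{eq:moments}
\end{equation}
If $n=3$ and $\Gamma\geq 4/\min(\beta-\alpha,\alpha/2)$, then for all large $N$ every estimator $\tilde{G}$ satisfies
\begin{equation}
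    \sup_{\mathcal{C}}\E\sup_t|\tilde{G}(t)-G(t)|\geq c\,\frac{\ln\ln N}{\ln N}.
    \label{eq:minimax}
\end{equation}
The lower bound holds even if who-infects-whom is observed and it is known that $\rho=1$, $L_i=0$, and $Y_i$ is normal with mean zero and variance $\sigma^2$.
\end{theorem}

The bound~\eqref{eq:moments} tends to zero faster than any power of $1/\ln N$.

\subsection{A minimum distance estimator}
\label{sec:estimator}
Let $\hat{\psi}_r(\xi)$ be the sample mean of the statistic~\eqref{eq:statistic}, and let $\nu=1/(\sigma\sqrt{2})$. Measure the fit of a candidate model, marked by primes, by
\begin{equation}
    \int_{-\nu}^{\nu}\big|\hat{\psi}_n(\xi)S_{n-1}'(\ii\xi)-\hat{\psi}_{n-1}(\xi)S_n'(\ii\xi)\big|\dif\xi .
    \label{eq:contrast}
\end{equation}
This contrast does not involve the distribution of $Y_i'$. Our estimate is any model in $\mathcal{C}$ whose contrast is within $N^{-1/2}$ of the infimum. It can be chosen measurably from a countable subclass whose pairs $(S_{n-1}',S_n')$ are uniformly dense on the segment $\ii[-\nu,\nu]$. Until the end of Section~\ref{sec:upper}, primes refer to this estimate.

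Define
\begin{equation}
    \mathcal{E}=S_nS_{n-1}'-S_{n-1}S_n',\qquad\eta=\int_{-\nu}^{\nu}|\mathcal{E}(\ii\xi)|\dif\xi .
\end{equation}
The statistic~\eqref{eq:statistic} and each $S_r'(\ii\xi)$ are bounded by $n^2$. Replacing $\hat{\psi}_r$ by $\psi_r$ therefore changes the contrast of any candidate by at most $Z=n^2\sum_r\int_{-\nu}^{\nu}|\hat{\psi}_r-\psi_r|\dif\xi$, and $\E Z\leq CN^{-1/2}$. After this replacement, the true model has contrast zero by equation~\eqref{eq:psi}. The estimate has contrast at least $\eta/2$, because $c_0\geq 1$ and
\[
    |\varphi(\xi)|^2=\E\cos\big(\xi(Y_1-Y_2)\big)\geq 1-\sigma^2\xi^2\geq 1/2
\]
for $|\xi|\leq\nu$. Thus $\eta/2\leq 2Z+N^{-1/2}$, and
\begin{equation}
    \E\eta\leq CN^{-1/2}.
    \label{eq:eta}
\end{equation}

\subsection{Rate of convergence}
\label{sec:upper}
The following lemma is a quantitative substitute for the Phragm\'en-Lindel\"of argument of Section~\ref{sec:G}.

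\begin{lemma}
\label{lem:stability}
Let $\Delta(z)=\int_\alpha^\beta e^{zt}f(t)\dif t$, where $f$ is real and $|f|\leq A$. Suppose that $|\Delta|\leq A$ on the real interval $[0,\kappa]$, and put $r_0=\alpha\kappa/(6\beta)$. Then
\begin{equation}
    |e^{-\alpha z}\Delta(z)|\leq C_2e^{-\alpha r_0/(6\pi)}\ \text{ for }|z|\leq r_0/2,
    \qquad\sup_{t\in[\alpha,\beta]}\Big|\int_\alpha^tf\Big|\leq\frac{C_2}{\kappa},
    \label{eq:stability}
\end{equation}
where $C_2$ depends only on $A$, $\alpha$, and $\beta$.
\end{lemma}

\begin{proof}
Dividing $f$ by a constant, we may assume that $\int|f|\leq 1$ and that $|\Delta|\leq 1$ on $[0,\kappa]$. Write $z=x+\ii y$, and consider the quarter disc $x>0$, $y>0$, $|z|<\kappa$. The subharmonic function $\ln|\Delta|$ is at most 0 on its two straight sides and at most $\beta\kappa$ on its arc. The bounded harmonic function
\[
    h(z)=\frac{2}{\pi}\arg\frac{\kappa^2+z^2}{\kappa^2-z^2}=\frac{2}{\pi}\arctan\frac{4xy/\kappa^2}{1-|z|^4/\kappa^4}
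\]
equals 0 on the sides and 1 on the arc, so $\ln|\Delta|\leq\beta\kappa h$ by the maximum principle. For $|z|\leq\kappa/2$, we have $h\leq 3xy/\kappa^2$. Hence $\ln|\Delta(z)|\leq\alpha x/2$ when $|z|\leq r_0$ and $x,y\geq 0$. The same bound holds for $y\leq 0$ by conjugation. For $x\leq 0$, the definition of $\Delta$ gives $|\Delta(z)|\leq e^{\alpha x}$. Together, these show that
\[
    \ln|e^{-\alpha z}\Delta(z)|\leq-\tfrac{\alpha}{2}\max(x,0)\quad\text{on the circle }|z|=r_0 .
\]
The right side is nonpositive, and its average over the circle is $-\alpha r_0/(2\pi)$. At a point with $|z|\leq r_0/2$, the Poisson kernel is at least $1/3$ times the uniform density on the circle. Subharmonicity gives the first inequality.

For the second, fix a probability density $k$ that has a finite first absolute moment and a Fourier transform supported on $[-1,1]$. Let $k_0(t)=(r_0/2)k(r_0t/2)$, and let $I$ be the indicator of $[\alpha,t]$. Then $\|I-I*k_0\|_1$ is at most a constant times $1/r_0$. Since $f$ is bounded, so is $|\int(I-I*k_0)f|$. By Parseval's identity and the first inequality, $|\int(I*k_0)f|$ is at most a constant times $r_0e^{-\alpha r_0/(6\pi)}$. Adding these bounds proves the lemma.
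\end{proof}

To apply the lemma, we first extend the bound on $\mathcal{E}$ from a short imaginary segment to a large disc. Let $B=1+2(n+1)\beta$. The function $\mathcal{E}$ is the transform of a signed measure on $[-B,B]$ with total variation at most $C$. Its Taylor polynomial $T$ of degree $d-1$ therefore satisfies
\[
    |\mathcal{E}(z)-T(z)|\leq C(B|z|)^de^{B|z|}/d!\,,
\]
so $\int_{-\nu}^{\nu}|T(\ii\xi)|\dif\xi\leq\eta+(C/d)^d$. Expand $x\mapsto T(\ii\nu x)$ in Legendre polynomials. The Legendre polynomial of degree $j$ is bounded by 1 on $[-1,1]$ and by $(1+2|x|)^j$ for complex $x$. Its coefficient is thus at most $(2j+1)/(2\nu)$ times the last integral in absolute value. It follows that there is a constant $C_3\geq 1$ such that, for $1\leq K\leq d$,
\begin{equation}
    \sup_{|z|\leq K}|\mathcal{E}(z)|\leq(C_3K)^d\eta+(C_3K/d)^d .
    \label{eq:extrapolate}
\end{equation}
Take $d=\lceil eC_3K\rceil$ and $K=c_3\ln N/\ln\ln N$, with $c_3>0$ so small that $(C_3K)^d\leq N^{1/8}$ for large $N$. By inequality~\eqref{eq:eta}, the event $\eta\leq N^{-1/4}$ has probability at least $1-CN^{-1/4}$. On this event, $|\mathcal{E}(z)|\leq 2e^{-K}$ for $|z|\leq K$ and large $N$. We work on this event from now on.

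By \eqref{eq:chainpart} and \eqref{eq:lower}, $R_{n-1}(0)$ and $R_n(0)$ are at least $c$. For $y\geq 0$, each $R_r(y)$ and $S_r(y)$ therefore lies between $ce^{-By}$ and $Ce^{By}$ in every model of $\mathcal{C}$. Consequently,
\begin{equation}
    |V(y)-V'(y)|=\frac{|\mathcal{E}(y)|}{S_n(y)S_n'(y)}\leq Ce^{2By-K},\qquad 0\leq y\leq K.
    \label{eq:Vdiff}
\end{equation}
Lemma~\ref{lem:ratio} gives $R_n(y)/R_{n-1}(y)\geq p_0e^{\alpha y}-C_1$ in both models. Evaluating \eqref{eq:V} and \eqref{eq:Vdiff} at $y=K/(4B)$, we obtain
\begin{equation}
    |\rho-\rho'|\leq Ce^{-c_4K},\qquad c_4=\alpha/(4B)\leq 1/2 .
    \label{eq:rhodiff}
\end{equation}
Since $R_{n-1}/R_n=\rho V-(n-2)(1-\rho)$, this ratio differs between the two models by at most $Ce^{2By-c_4K}$ for $0\leq y\leq K$. Its reciprocal differs by at most $Ce^{6By-c_4K}$. By Lemma~\ref{lem:ratio} again, the function $\Delta$ of equation~\eqref{eq:Delta} is bounded by $C$ on $[0,\kappa]$, where $\kappa=c_4K/(6B)$.

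Now apply Lemma~\ref{lem:stability}, with $f$ the density of $G/q-G'/q'$. Because $\Delta(0)=1/q-1/q'$, the first inequality in \eqref{eq:stability} gives $|p-p'|\leq Ce^{-cK}$. The second then gives $\sup_t|G(t)-G'(t)|\leq C/K$. By Cauchy's estimate on the unit circle, each derivative of $\Delta$ at zero is $O(e^{-cK})$. The moment $\mu_j$ is the $j$th derivative of $M/q$ at zero divided by $p/q$, so $\mu_j-\mu_j'$ is also $O(e^{-cK})$. All of these errors are bounded, so the event $\eta>N^{-1/4}$ adds $O(N^{-1/4})$ to their expectations. This proves \eqref{eq:upper} and \eqref{eq:moments}.

\subsection{Lower bound}
\label{sec:lower}
We use two models with many matching moments, as is standard in Gaussian deconvolution \citep[e.g.,][]{WuYang2020}. Let $n=3$ and $\delta=\min(\beta-\alpha,\alpha/2)$. For an even integer $k\geq 2$, put $h=\delta/(k+1)$. Let $J$ be binomial$(k,1/2)$, and let $U$ be independent and uniform on $(0,1)$. Let $b_+$ and $b_-$ be the densities of $\alpha+h(J+U)$ given that $J$ is even and odd, respectively, and put
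\[
    g_\pm=(1-k^{-1/2})\,\delta^{-1}\ind_{[\alpha,\alpha+\delta]}+k^{-1/2}b_\pm .
\]
In the two models, $F_i$ is nonrandom with density $p_0g_\pm$ and mass $1-p_0$ at infinity. In both, $L_i=0$, $\rho=1$, and $Y_i$ is normal with mean zero and variance $\sigma^2$.

The largest binomial probability lies between $(2k)^{-1/2}$ and $k^{-1/2}$. Thus $g_\pm\leq 4/\delta$, so both models belong to $\mathcal{C}$. The masses that $g_+$ and $g_-$ give to the cell with $J=k/2$ differ by at least $1/k$, so
\begin{equation}
    \sup_t|G_+(t)-G_-(t)|\geq\frac{p_0}{2k}.
    \label{eq:separation}
\end{equation}
Convolution with $b_+-b_-$ amounts to taking a $k$th difference with step $h$, multiplying by $2^{1-k}$, and averaging. If $\phi_s$ is a normal density with variance $s^2\geq\sigma^2/2$, then $\|\phi_s^{(k)}\|_1\leq s^{-k}\sqrt{k!}$ by the Cauchy-Schwarz inequality for Hermite polynomials. Hence
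\begin{equation}
    \|(g_+-g_-)*\phi_s\|_1\leq 2^{1-k}h^ks^{-k}\sqrt{k!}\leq(C/k)^{k/2}.
    \label{eq:close}
\end{equation}

Suppose that we observe the labeled onset times and the set of pairs with $a_{ij}<\infty$. This set has the same distribution in both models. Because $\alpha+\delta<2\alpha$, a direct contact from person 1 always arrives before an indirect one, so the set determines who infected whom. Given the set, the vector of onset times is the sum of a normal vector and at most two independent terms of the form $a\mathbf{e}$. Here $a$ has density $g_\pm$, and $\mathbf{e}$ is a fixed vector of zeros and ones with $1\leq|\mathbf{e}|^2\leq 2$. Change the density of one term at a time. The component of the normal vector orthogonal to $\mathbf{e}$ carries no information, so inequality~\eqref{eq:close} applies with $s^2=\sigma^2/|\mathbf{e}|^2$.

The total variation distance between the distributions of the two samples is therefore at most $N(C/k)^{k/2}$. This tends to zero when $k$ is the smallest even integer above $3\ln N/\ln\ln N$. For any estimator, the sum of the two risks is at least the distance~\eqref{eq:separation} times one minus the total variation distance. This proves \eqref{eq:minimax} and completes the proof of Theorem~\ref{thm:rate}.

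\section{Discussion}
\label{sec:discussion}
These results remove the need to observe or impute the times of infection, onset of infectiousness, and recovery, but they have several limitations:
\begin{enumerate}
    \item \label{lim:dependence} The incubation period must be independent of whether a given contact is made, and asymptomatic cases must transmit in the same way as symptomatic cases. This excludes models in which a longer presymptomatic period causes more transmission. We do not know whether $G$ remains identified in such models.
    \item \label{lim:tails} Theorem~\ref{thm:G} requires generation intervals with tails lighter than Gaussian, and Theorem~\ref{thm:SEIR} requires tails lighter than exponential. Both cover every bounded distribution, with no knowledge of the bound. Neither covers an untruncated gamma or lognormal generation interval, although $Y_i$ may have either distribution.
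    \item Household members are identically distributed, and there is no further infection from the community during an outbreak.
    \item \label{lim:practice} The constants in Theorem~\ref{thm:rate} may be large, and the lower bound is proved only for $n=3$. We have not studied the computation of the estimator or its behavior in small samples.
\end{enumerate}

Limitations (\ref{lim:dependence}) and (\ref{lim:tails}) come from the two steps in the proof of Theorem~\ref{thm:G}. Independence lets us correct for asymptomatic cases in equation~\eqref{eq:V} and cancel the chain terms in equation~\eqref{eq:chainpart}. Light tails let us remove the bounded remainder. The slow convergence behind limitation (\ref{lim:practice}) is partly inherent in the data. In households of three, the worst-case rate would be no better if infectors were observed and the incubation period distribution were known. Parametric models and outside information will therefore remain useful. Under our assumptions, they are needed for precision and not for identification.

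The results also bear on study design. An analysis that reduces household data to serial intervals in pairs discards the comparison that separates generation intervals from incubation periods. Households of a single size $n\geq 3$ preserve it, so no assumption is needed about how transmission varies with household size. In the model of Theorem~\ref{thm:SEIR}(b) and (c), the only feature of the natural history that onset times leave undetermined is the location of the incubation period distribution. One outside number, such as the mean incubation period if it is finite, then determines the rest, including the proportion of infectious contacts made before symptoms begin.

\appendix
\section{Co-primary cases and biased ascertainment}
\label{app:sampling}
Suppose that $L_i=0$, the primary cases are unknown, and a random number of persons is infected from outside at time zero. Let this number be independent of the other variables and equal to one with an unknown positive probability. Consider a household with two or more primary cases and $m=r$. Every infected person $k$ is joined to some primary case by an open path $\gamma$ with at most $r-2$ edges, and $t_k-t_j\leq t_k\leq W(\gamma)$. The entire contribution of such households therefore obeys inequality~\eqref{eq:remainder}. The two chain terms in equation~\eqref{eq:chainpart} are both multiplied by the probability of a single primary case. Thus, Lemma~\ref{lem:ratio} holds with a larger constant, and Theorem~\ref{thm:G} remains true.

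Next, return to the model of Theorem~\ref{thm:G}, and suppose that a household enters the study with an unknown positive probability that depends only on its number of symptomatic cases. Then $V$ is identified up to a positive factor. By equations \eqref{eq:V} and \eqref{eq:rho}, subtracting its limit at infinity identifies $R_n/R_{n-1}$ up to a positive factor. For two models with the same distribution of observed data, $M/q-cM'/q'$ is therefore bounded on the positive real axis for some $c>0$. The argument of Section~\ref{sec:G} shows that it vanishes. Hence the generation interval distribution $G/p$ is still identified.

\section{Symptom onset times and chain-binomial models}
\label{app:chainbinom}
When contact ages are integers, our model is a chain-binomial model with random infectiousness \citep[compare][]{Rampey1992, Kenah2013}. Let $n\geq 3$. Fix an integer $\beta\geq 1$ and a constant $g_0>0$. Consider the class of models satisfying \eqref{eq:class} in which $L_i=0$, the finite contact ages lie in $\{1,\ldots,\beta\}$, and $\Pr(a_{ij}=\beta)\geq g_0$. The distribution of $Y_i$ is still unknown. We show that the estimator of Section~\ref{sec:estimator}, taken over this class, satisfies
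\begin{equation}
    \E\big[\sup_t|\hat{G}(t)-G(t)|+|\hat{\rho}-\rho|\big]\leq CN^{-1/2}
    \label{eq:rootN}
\end{equation}
uniformly over the class. Inequality~\eqref{eq:eta} holds as before.

The functions $R_r$, $S_r$, and $\mathcal{E}$ are now Laurent polynomials of bounded degree in $w=e^z$. All norms on a finite-dimensional space are equivalent, so the coefficients of $\mathcal{E}$ are at most $C\eta$ in absolute value. For $r=n-1$ and $r=n$, the highest power in $R_r$ is $w^{(r-1)\beta}$. Its coefficient is bounded below by the probability of a chain whose contact ages all equal $\beta$, and all coefficients are bounded above. Hence there is a fixed $w_0$ such that $R_{n-1}$ and $R_n$ have no zeros in $|w|\geq w_0$ and have absolute values between $c$ and $C$ on the circle $|w|=w_0$.

On this circle, $|V-V'|\leq C\eta$. Outside it, $V$ is analytic, with the value $(n-2)(1-\rho)/\rho$ at infinity. The maximum principle gives $|\rho-\rho'|\leq C\eta$. By equation~\eqref{eq:V}, the ratios $R_n/R_{n-1}$ and $R_n'/R_{n-1}'$ then differ by at most $C\eta$ on the circle. By Lemma~\ref{lem:ratio}, the rational function $R_n/R_{n-1}-M/q$ has no pole at infinity. Therefore,
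\begin{equation}
    \frac{\Pr(a_{12}=j)}{q}=\frac{1}{2\pi\ii}\oint_{|w|=w_0}\frac{R_n}{R_{n-1}}\,\frac{\mathrm{d}w}{w^{j+1}},\qquad j=1,\ldots,\beta .
\end{equation}
These $\beta$ numbers are thus estimated within $C\eta$. Their sum is $1/q-1$, so $q$ and $G$ are also estimated within $C\eta$. This proves \eqref{eq:rootN}.

In discrete time, then, $G$ is recovered by polynomial long division. For example, take the Reed-Frost model with $n=3$, $\beta=1$, and a known primary case. Here $R_2=2pq^2w$ and $R_3=2p^2w+2p^2q(w+w^2)$, so
\[
    \frac{R_3}{R_2}=\frac{p}{q}\,w+\frac{p(1+q)}{q^2}.
\]
The first term is $M/q$, and the second is the bounded remainder of Lemma~\ref{lem:ratio}.

\end{document}
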